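# Small Assortments for Non-Parametric Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many items a platform must show at once in order to learn a non-parametric choice model. We work in the Random Model of Susan, Golrezaei, Emamjomeh-Zadeh, and Kempe, with $K=n^\gamma$ random rankings of $n$ items and adversarial probabilities. The goal is the entire directed acyclic graph (DAG) representation, which encodes the choice probabilities of all assortments. Counting parameters suggests that assortments of about $\gamma$ items should suffice. We show that twice as many are needed, because small assortments confound consumers' favorite items with their least favorite ones. For every sufficiently large non-integer $\gamma$, the smallest size that determines the DAG is exactly $2\lfloor\gamma\rfloor-1$. For every $\gamma$, size $2\lfloor\gamma\rfloor+5$ suffices to learn the DAG in polynomial time, from polynomially many choices on assortments fixed in advance.

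**Keywords:** Non-parametric choice models, Assortment size, DAG representation

## 1. Introduction

A non-parametric choice model describes a population by a distribution over rankings. Choices do not always reveal this distribution. They do reveal its DAG representation, which gives, for each set $A$ and item $z$, the probability that a consumer ranks exactly the items of $A$ ahead of $z$. Susan et al. (2022) show that when the frequent rankings are random, an active learner can estimate the first $\alpha n$ levels of the DAG in polynomial time.

Every assortment that their algorithm offers contains at least $(1-\alpha)n$ items. A shelf, a results page, or a survey question holds only a few, and decisions about large assortments must then rest on data from small ones. This leads to our question: *How large must assortments be to determine the DAG of $K$ random types? Can the DAG be learned efficiently at about that size?*

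There is a natural guess. Assortments of size $s$ yield about $n^s$ numbers, and the DAG has about $nK$ edges, so the threshold should be near $K=n^{s-1}$. We show that for large $s$ it is $K=n^{\lceil s/2\rceil+1+o(1)}$.

### 1.1. Our Contributions

**Indistinguishability.** In Section 4, we show that assortments of size $2d-2$ fail once $K$ is a large enough multiple of $n^d\ln n$. Changes at the tops of the rankings can be offset exactly by changes at the bottoms. Even market shares under the full assortment are then uncertain by a constant.

**Passive learning of the entire DAG.** In Section 5, we give a polynomial-time algorithm for $K\le n^\gamma$ with $\gamma<d$. It uses assortments of size at most $2d+3$, needs no adaptivity, and does not truncate the DAG. Susan et al. leave the removal of truncation open. We achieve it when the total probability of rare types is polynomially small, which is a stronger assumption than theirs.

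**The exact threshold.** In Section 6, we show that for large $d$, size $2d-3$ already determines the DAG when $\gamma<d$. This matches the negative result. Uniqueness holds among all choice models, with no sparsity assumption on the alternatives.

## 2. Related Work

**Identification.** The edge probabilities of the DAG are the Block–Marschak quantities, which Fiorini (2004) interpreted as a flow. Turansick (2022) characterizes when they determine the distribution over rankings. In both papers, all assortments are observed.

**Sparse models.** Farias et al. (2013) recover random rankings with random probabilities as the sparsest model consistent with the data. For pairwise comparisons, their guarantee covers $o(\log n)$ rankings. Chierichetti et al. (2018) reconstruct the choice probabilities of $K$ arbitrary rankings from $O(nK)$ exact adaptive queries of unrestricted size. Mao and Wu (2022) identify mixtures from several comparisons made by the same consumer.

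**Small assortments.** For unrestricted models, Chierichetti et al. (2024) prove that size $\Theta(\sqrt n)$ is necessary and sufficient to predict all choices within constant error. We know of no earlier determination of the required size for polynomially many random types.

**Techniques.** The closest technical work is that of Anari et al. (2018), who recover a sparse, randomly perturbed Venn diagram from low-order intersections. We use one of their lemmas. Their randomness assumption fails near the two ends of a ranking, which is where our threshold arises. Our estimator follows the idea of Selberg's sieve, which bounds an indicator by an optimized square. Our uniqueness proof uses a least-squares dual certificate, as in compressed sensing (Candès et al. 2006). The certificate resembles the energy of a higher-order Hopfield network (Newman 1988).

## 3. Model

We write $(j)_r=j(j-1)\cdots(j-r+1)$. The parameters $d$ and $\gamma$ are fixed, and $n$ is large. "With high probability" (w.h.p.) means with probability $1-o(1)$, and $\tilde O$ hides powers of $\ln n$.

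### 3.1. Choice Model and DAG

Let $\mathcal N=[n]$ and $\mathcal N_z=\mathcal N\setminus\{z\}$. A choice model is a distribution $p$ over rankings of $\mathcal N$. A consumer who is offered $S$ chooses her highest-ranked item in $S$, and $q_z(S)$ is the probability that this item is $z$.

Let $A_z(\pi)$ be the set of items that $\pi$ ranks ahead of $z$. The edge $(A,z)$ leads from node $A$ to node $A\cup\{z\}$, lies on level $|A|$, and has probability $e(A,z)=\mathbb P_{\pi\sim p}[A_z(\pi)=A]$. The edge probabilities form a unit flow from $\emptyset$ to $\mathcal N$, so they sum to one on each level.

### 3.2. The Random Model

Candidate types $\pi_1,\dots,\pi_K$ are drawn independently and uniformly. An adversary declares some of them *frequent* and gives each of these probability at least $\kappa$. All other rankings are *rare* and have total probability at most $\rho$.

**Definition 1 (Determined DAG).** Size $s$ *determines the DAG* of a candidate list if the following holds. Whenever $p$ is supported on the candidates, and $\mu$ is any choice model that agrees with $p$ on all assortments of size at most $s$, the two models have the same edge probabilities.

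### 3.3. Assortments and Polynomials

Fix $z$. For $B\subseteq\mathcal N_z$, let $b_y(B)=\mathbf 1[y\notin B]$. We call $b_y$ and $1-b_y$ *literals*. A multilinear polynomial $f=\sum_S c_S\prod_{y\in S}b_y$ satisfies

$$\mathbb E_z[f]:=\sum_B e(B,z)f(B)=\sum_S c_S\,q_z(S\cup\{z\}).\tag{1}$$

Thus, assortments of size at most $s$ reveal the expectations of all polynomials of degree less than $s$. The norm $\|f\|=\sum_S|c_S|$ is submultiplicative and bounds $|f|$.

The *small side* of a set is the smaller of the set and its complement in the ground set, with ties broken arbitrarily. Its size is the *depth* of the set.

**Lemma 1 (Interpolation).** On a ground set of size $m\ge 2r$, let $A$ have depth less than $r$. There is a polynomial $f_A$ of degree at most $2r-1$ and norm at most $(3m)^{2r}$ that equals 1 at $A$ and vanishes on all other sets of depth less than $r$.

*Proof.* If $|A|<r$, multiply $\prod_{a\in A}(1-b_a)$ by $(|B|-j)/(|A|-j)$ for each $j$ with $|A|<j<r$ or $m-r<j\le m$. The other case is symmetric. ∎

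## 4. Indistinguishable Ends of Rankings

**Theorem 1 (Impossibility Result).** Let $d\ge2$ and $K\ge 8(d+1)n^d\ln n$.

(a) Let $p$ give each candidate probability $1/K$. W.h.p., there is a model $\mu$ that agrees with $p$ on all assortments of size at most $2d-2$, although the probability that the top item lies in $[\lfloor n/2\rfloor]$ differs by at least $2^{-d-4}$.

(b) The adversary has a strategy with $\rho=0$ and $\kappa=1/(2K)$ such that every estimator given the exact choice probabilities of these assortments misestimates $q_1(\mathcal N)$ by at least $2^{-d-2}$, with probability at least $1/2-o(1)$.

**Proof Sketch.** Swap two adjacent items that have a uniformly random set of $j$ predecessors. The effect on an assortment of size $s$ is a polynomial in $j$ of degree $s-2$. With this many types, such swaps are available at $d-1$ positions at *each* end. A signed combination of these $2d-2$ positions cancels every polynomial of degree at most $2d-4$. Appendix A has the details.

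## 5. Learning the DAG from Small Assortments

### 5.1. The Sieve Algorithm

Like Susan et al., we build the DAG level by level. We replace their inclusion-exclusion formula by an upper bound. If $\phi$ is a product of literals and $\phi(A)=g(A)=1$, then $e(A,z)\le\mathbb E_z[\phi g^2]$. We will show that for random types, a polynomial $g$ of constant degree makes this bound exact, except on the outermost levels.

Given estimates $\hat q$, define $\hat{\mathbb E}_z$ by substituting them in (1). Let $|g|_2$ be the Euclidean norm of the coefficients of $g$. To *test* $(A,z)$ is to compute

$$\hat e(A,z)=\min\left\{\hat{\mathbb E}_z[\phi g^2]+4\eta n^d|g|_2^2\right\}.\tag{2}$$

The minimum is over products $\phi$ of at most two literals and polynomials $g$ of degree at most $d$, subject to $\phi(A)=g(A)=1$.

> **Algorithm 1: AlgSieve**
>
> **Input:** $d,\eta,\kappa$, and estimates $\hat q_z(S)$ for all $|S|\le 2d+3$.
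>
> An edge is kept if its estimate is at least $\kappa/2$.
>
> 1. Test every $(A,z)$ with $|A|=d$.
> 2. For $j=d+1,\dots,n-1-d$, test every $(A,z)$ such that a kept edge on level $j-1$ leads to $A$.
> 3. For every $(A,z)$ with $A$ of depth less than $d$, take $f_A$ from Lemma 1 with $r=d$. Set $\hat e(A,z)=\hat{\mathbb E}_z[f_A]-\sum_B\hat e(B,z)f_A(B)$, summing over the edges kept in Steps 1 and 2.
>
> **Output:** The kept edges and their estimates.

### 5.2. Guarantees for AlgSieve

**Theorem 2 (Performance Guarantee of AlgSieve).** Let $d\ge1$ and $K\le n^\gamma$ with $\gamma<d$. W.h.p., the candidates have the following two properties.

(a) Size $2d+3$ determines the DAG.

(b) Let $0<\epsilon\le\kappa/2$, $\eta=\epsilon n^{-8d}/2$, and $\rho\le\eta/2$. Offer each assortment of size at most $2d+3$ to $\Theta(\eta^{-2}\ln n)$ consumers. Then, whatever the adversary's choices, AlgSieve w.h.p. returns exactly the edges of the frequent types, on all levels, with $|\hat e-e|\le\epsilon$. It runs in time polynomial in $n$ and $1/\epsilon$.

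The proof is in Appendix C.

## 6. The Exact Threshold

**Theorem 3 (Identification).** There is an absolute constant $d_0$ such that for $d\ge d_0$ and $K\le n^\gamma$ with $\gamma<d$, w.h.p. size $2d-3$ determines the DAG.

Squares of degree $2d-4$ have too few coefficients to handle this many types. We therefore couple the items, using the fact that every ranking visits each level once. The main tool is the next lemma, proved in Appendix E.

**Lemma 2 (Certificate).** Under the assumptions of Theorem 3, let $D=2d-4$. There are numbers $\nu_0,\dots,\nu_{n-1}$ such that w.h.p., for every $z$, some polynomial $F_z$ of degree at most $D$ satisfies $F_z(B)\le\nu_{|B|}$ for all $B\subseteq\mathcal N_z$. Equality holds exactly when $B$ has depth less than $D$, or when $B$ or its complement is some $A_z(\pi_k)$.

Appendix D derives Theorem 3 from this lemma. Applying Theorem 1 with $d=\lfloor\gamma\rfloor$, and Theorems 2 and 3 with $d=\lfloor\gamma\rfloor+1$, answers our question.

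**Corollary 1.** Let $K=\lfloor n^\gamma\rfloor$ for a non-integer $\gamma>2$, and let $s^*$ be the smallest size that determines the DAG w.h.p. Then

$$2\lfloor\gamma\rfloor-1\le s^*\le2\lfloor\gamma\rfloor+5,$$

and $s^*=2\lfloor\gamma\rfloor-1$ whenever $\gamma\ge d_0$.

## 7. Conclusion, Discussions, and Future Directions

Polynomially many random types can be learned in full from assortments of constant size. When there are many types, that size is governed by the few first and last positions of the rankings.

Three limitations suggest further work. First, our $d_0$ is very large, and for small $\gamma$ we locate $s^*$ only within an additive constant. Second, Theorem 3 concerns exact probabilities without rare types, and we do not know whether an efficient algorithm can save the last six items. Third, Theorem 2 has large exponents and tolerates only $\rho=\kappa n^{-O(d)}$, whereas Susan et al. tolerate any $\rho<\kappa/4$. It would be interesting to know how much robustness larger assortments can buy.

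## Appendix A. Proof of Theorem 1

Let $J=\{0,\dots,d-2\}\cup\{n-d,\dots,n-2\}$. For $j\in J$, let $W_j$ be proportional to $\prod_{i\in J\setminus\{j\}}(j-i)^{-1}$, with $\sum_j|W_j|=1$. These are divided-difference weights, so they annihilate all polynomials of degree at most $2d-4$. At each end, their magnitudes are asymptotically proportional to the binomial coefficients $\binom{d-2}{i}$. Hence $|W_0|=(1+o(1))2^{1-d}$.

Swapping adjacent items $y,z$ changes the choice from $S$ exactly when $y,z\in S$ and no predecessor of the pair lies in $S$. For $y,z\in S$ and a uniform set of $j$ predecessors, this has probability $Q_S(j)=(n-2-j)_{|S|-2}/(n-2)_{|S|-2}$. Therefore,

$$\sum_{j\in J}W_jQ_S(j)=0\qquad\text{whenever }|S|\le2d-2.\tag{3}$$

By a Chernoff bound, w.h.p. every ordered $d$-tuple of items begins at least $K/(2(n)_d)$ candidates and ends at least as many.

**(a)** On this event, there are measures $p^{\rm top},p^{\rm bot}\le p/2$, each of mass $1/4$, under which the first and the last $d$ items, respectively, are exactly uniform. Let $Y=[\lfloor n/2\rfloor]$.

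For each $j\in J$, take a separate fraction $|W_j|$ of the measure for the end containing $j$, and inspect positions $j+1$ and $j+2$. If exactly one of the two items lies in $Y$, put it second when $W_j>0$ and first when $W_j<0$. Call the resulting model $\mu$.

For $y\in Y\cap S$ and $z\in S\setminus Y$, the net probability of choice moved from $y$ to $z$ is $\sum_jW_jQ_S(j)/(4n(n-1))$. This vanishes by (3). The probability that the top item lies in $Y$ changes by $|W_0|\,|Y|(n-|Y|)/(4n(n-1))=(1+o(1))2^{-d-3}$.

**(b)** Let $\mathcal E$ consist of the subsets of $\mathcal N\setminus\{1,2\}$ with size in $J$, and let $v(A)=W_{|A|}/\binom{n-2}{|A|}$. Call a candidate list *good* if every $A\in\mathcal E$ is a prefix followed by $1,2$ in some candidate and by $2,1$ in another. Lists are good w.h.p.

Swapping 1 and 2 in all such candidates is an involution that pairs up the good lists. In one list of each pair, select one candidate of each order for every $A$. Give both probability $1/(4|\mathcal E|)\ge1/(2K)$. Add $|v(A)|/2$ to the order $1,2$ if $v(A)>0$, and to the order $2,1$ otherwise. In the paired list, give the same probabilities to the swapped candidates.

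The two lists are equally likely and, by (3), produce identical data. Their values of $q_1(\mathcal N)$ differ by $|W_0|/2$, so any estimate is off by at least $|W_0|/4$ for one of them. ∎

## Appendix B. Two Isolation Lemmas

From now on, $K\le n^\gamma$ with $\gamma<d$, and $L=\lceil\ln^2n\rceil$. We use the following terms.

- The *$z$-source* of type $k$ is $A_z(\pi_k)$. A set is *deep* if its depth exceeds $L$.
- The two *end blocks* of a type are its first $L+1$ and its last $L+1$ items.
- A *$z$-block* is an end block that contains $z$, with $z$ deleted.
- A subset of $\mathcal N_z$ is *$z$-local* if it or its complement lies inside a $z$-block.

A source that is not deep is local. For any $i$ fixed items,

$$\mathbb P[\text{a given type has a $z$-block containing them}]\le2\left(\tfrac{L+1}{n}\right)^{i+1}.\tag{4}$$

We often use the following Chernoff bound. A sum of independent $[0,1]$-valued variables reaches $R$ with probability at most $2^{-R}$, provided $R$ is at least six times its mean.

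**Lemma 3 (Deep Sources).** W.h.p., the following holds for every $z$, every type $l$ with a deep $z$-source, and every $A\subseteq\mathcal N_z$ that has size $d$ or is a prefix of another type. There is a polynomial $g_l$ of degree at most $d$ and norm at most $(2n)^d$ that equals 1 at $A_z(\pi_l)$. It vanishes at $A$, on all $z$-local sets, and on the $z$-sources of the other types and their complements.

*Proof.* We use this case of Anari et al. (2018, Lemma 6). Let $X_1,\dots,X_d\in\{0,1\}^M$ have independent entries, each taking either value with probability at most $1-\theta$. If $V$ is a fixed subspace of dimension at most $(M/2)^d$, then

$$\mathbb P\left[\operatorname{dist}(X_1\otimes\dots\otimes X_d,V)<(2\sqrt M)^{-d}\right]\le M^d(1-\theta)^{M/2}.$$

Take $d$ disjoint groups of $M=\lfloor(n-1)/d\rfloor$ items of $\mathcal N_z$. Let $X(B)$ be the tensor product of the vectors $(b_y(B))_y$ over the groups. Condition on the other types, and let $V$ be spanned by $X(B)$ for the sets on which $g_l$ must vanish. Type $l$ has no $z$-block, and the local sets of any other $z$-block contribute at most $(L+1)^d$ dimensions. So $\dim V=\tilde O(K)\le(M/2)^d$.

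Generate $\pi_l$ by sorting independent uniform scores in $[0,1]$. Given the score $t$ of $z$, the other items precede $z$ independently with probability $t$. If $\min(t,1-t)<L/(2n)$, the source is deep with probability at most $e^{-L/6}$. Otherwise, the cited lemma applies with $\theta=L/(2n)$. Both failure probabilities are $n^{-\omega(1)}$, which permits a union bound.

Let $v$ be the unit vector along the component of $X(A_z(\pi_l))$ orthogonal to $V$. Rescaling $\langle v,X(B)\rangle$ gives $g_l$, with norm at most $M^{d/2}(2\sqrt M)^d$. ∎

**Lemma 4 (Separating the Ends).** Let $u=\max(d-1,1)$. W.h.p., the following holds for every $z$, every $R\subseteq\mathcal N_z$ with $|R|\le d(d+1)$, and every pool of at least $n/3$ items of $\mathcal N_z\setminus R$. The pool contains distinct *partners* $y_0,\dots,y_{2d}$ such that for each $S=\{a_1,\dots,a_r\}\subseteq R$ with $u\le r\le2d$, the polynomial

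$$b_{y_0}\Delta_S,\qquad\text{where }\Delta_S=\prod_{i=1}^r(b_{y_i}-b_{a_i}),$$

equals $\mathbf 1[S\subseteq B]$ on every subset $B$ of a $z$-block, and vanishes on its complement.

*Proof.* By (4) and the Chernoff bound, w.h.p. every set of $i<u$ items lies in $\tilde O(1+n^{\gamma-1-i})$ of the $z$-blocks. Choose the partners uniformly from the pool. The expected number of $z$-blocks containing $i$ items of $R$ and $u-i$ partners, for some $i<u$, is $\tilde O(n^{-1}+n^{\gamma-1-u})=o(1)$. Fix a choice with no such block. A $z$-block that has at least $u$ items among $R$ and the partners then contains no partner.

Let $B$ lie inside a $z$-block. If $\Delta_S$ is nonzero at $B$ or at its complement, then $B$ contains one item of each pair $\{a_i,y_i\}$. So $B$ contains no partner, and $S\subseteq B$. Conversely, if $S\subseteq B$, then $B$ contains no partner. In that case $\Delta_S(B)=b_{y_0}(B)=1$, and $b_{y_0}$ vanishes on the complement. ∎

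## Appendix C. Proof of Theorem 2

Call $(A,z)$ *admissible* if $A\subseteq\mathcal N_z$ has depth at least $d$ and either has size $d$ or is a prefix of some type $k$. The *other types* are all types in the first case, and all but $k$ in the second.

**Claim.** W.h.p., every admissible pair has $\phi,g$ that are feasible in (2), with $\|g\|\le n^{2d}$, such that $\phi g^2$ vanishes on all $z$-sources different from $A$.

*Proof.* Let $T_0$ be the small side of $A$. If $A$ is deep, keep only the $L+1$ items of the small side nearest to the corresponding end of $\pi_k$. There are $O(n^{d+1})$ choices of $(k,T_0,z)$, counting those without $k$. Each is independent of the other types.

Say that two sets *overlap* if they share at least $d$ items. By (4), the expected number of types whose $z$-block overlaps a fixed set of at most $L+1$ items is $\xi=\tilde O(n^{\gamma-d-1})$. Both $n^{d+1}\xi^{d+1}$ and $KL\xi^d$ are $\tilde O(n^{(d+1)(\gamma-d)})=o(1)$. Hence, w.h.p., each $T_0$ overlaps the $z$-blocks of at most $d$ other types, and each $z$-block overlaps at most $d-1$ other $z$-blocks.

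Assume that $A$ is its own small side. The opposite case is the same after complementing the sets in the construction of $h$ and replacing $b_{y_0}$ by $1-b_{y_0}$.

Let $\mathcal F$ consist of $T_0$ and the other types' $z$-sources of size at most $L$. Let $\mathcal S$ consist of the members of $\mathcal F$ that contain $T_0$, so $|\mathcal S|\le d+1$. Each $T\in\mathcal S$ overlaps at most $d$ other members of $\mathcal F$. For each of these that does not contain $T$, pick an item of $T$ that it misses. Extend the picks to a $d$-set $S_T\subseteq T$. For $B\in\mathcal F$, we now have $S_T\subseteq B$ if and only if $T\subseteq B$.

Möbius inversion on $\mathcal S$ gives coefficients with $\sum_T|\alpha_T|\le2^d$ such that

$$\sum_{T\in\mathcal S}\alpha_T\mathbf 1[S_T\subseteq B]=\mathbf 1[B=T_0]\qquad\text{for all }B\in\mathcal F.$$

Apply Lemma 4 to $R=\bigcup_TS_T$, with partners outside $A$, and put $h=\sum_T\alpha_T\Delta_{S_T}$. Then $b_{y_0}h$ vanishes on the other types' non-deep sources different from $A$. Also $h(A)=1$: either $A=T_0$, or $A$ is deep and $\mathcal S=\{T_0\}$.

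Set $g=h-\sum_lh(A_z(\pi_l))\,g_l$, summing over the other types with deep sources, with $g_l$ from Lemma 3. Its norm is at most $4^d+K2^d(2n)^d\le n^{2d}$. Finally, let $\phi=b_{y_0}$. If $A$ is a prefix of type $k$ and $A_z(\pi_k)\ne A$, multiply $\phi$ by $b_y$ for some $y\in A_z(\pi_k)\setminus A$. ∎

**(a)** Let $\mu$ be as in Definition 1. For every admissible pair, the claim gives $e^\mu(A,z)\le\mathbb E_z[\phi g^2]=e(A,z)$. All pairs on level $d$ are admissible, and both flows sum to one there, so they agree there. The edges of $\mu$ on the next level then leave prefixes of candidates and are admissible too. By induction, the flows agree on all edges of depth at least $d$. Lemma 1 and (1) determine the rest.

**(b)** Let a superscript $F$ denote the contribution of the frequent types. By Hoeffding's inequality and $\rho\le\eta/2$, w.h.p. $|\hat q-q^F|\le\eta$ everywhere. Since $\|\phi g^2\|\le4\|g\|^2\le4n^d|g|_2^2$, the objective in (2) lies between $\mathbb E_z^F[\phi g^2]$ and $\mathbb E_z^F[\phi g^2]+8\eta n^d\|g\|^2$.

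In particular, the objective is a nonnegative quadratic form in $g$. A test therefore amounts to solving $O(n^2)$ linear systems of size $O(n^d)$. For admissible pairs, the claim gives $0\le\hat e-e^F\le8\eta n^{5d}$.

By induction on the level, Steps 1 and 2 test only admissible pairs and keep exactly the frequent edges. At most $K$ of these have a given label $z$. Step 3 thus estimates $e^F$ within $(3n)^{2d}(\eta+8K\eta n^{5d})\le\eta n^{8d}=\epsilon/2\le\kappa/4$, and it also keeps the correct edges. Finally, $|e-e^F|\le\rho\le\epsilon/2$. ∎

## Appendix D. Proof of Theorem 3

Let $p,\mu$ be as in Definition 1, and let $w=e^\mu-e$. By (1), each $w(\cdot,z)$ annihilates all polynomials of degree at most $D=2d-4$.

**Step 1: The support.** By Lemma 2, every ranking $\sigma$ satisfies $\sum_zF_z(A_z(\sigma))\le\sum_j\nu_j$, with equality for the candidates. The left side has the same expectation under $p$ and $\mu$. So equality holds, term by term, on the support of $\mu$.

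Consequently, for each edge $(B,z)$ of $\mu$ of depth at least $D$, the set $B$ is a $z$-source or the complement of one. Applied at depth $D$, this shows that the first $D$ items of any ranking in the support lie in one end block, and so do its last $D$ items. Hence all non-deep edges of $\mu$ are local.

**Step 2: Deep edges.** Multiply $g_l$ from Lemma 3 by a literal that equals 1 at $A_z(\pi_l)$. The product has degree at most $d+1\le D$. It vanishes on the whole support of $w(\cdot,z)$ except $A_z(\pi_l)$, so $w$ vanishes at that source. Composing the product with complementation shows that $w$ also vanishes at its complement. Thus $w$ is supported on local sets.

**Step 3: Depths $d-1$ through $L$.** We treat the top end, since the bottom end is symmetric. Lemma 4 gives

$$\sum_{B\supseteq R\setminus\{z\},\ |B|\le L}w(B,z)=0\qquad\text{whenever }z\in R\text{ and }d\le|R|\le D.\tag{5}$$

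W.h.p., the top block of each type shares $D$ or more items with that of at most one other type. Indeed, the failure probability is $\tilde O(K^3n^{-2D})=o(1)$ for $d\ge8$.

For $j=L+1,L,\dots,d$, we show that the flows agree on level $j-1$, given that they agree on levels $j$ through $L+1$. By this hypothesis, the two models have the same nodes of size $j$. By (5), they also give the same probability to the event

$$E(R,z)=\{R\text{ lies among the first }j\text{ items, and }z\text{ is last in }R\}.$$

Let $A$ be a node of size $j$. If $j\le D$, then $E(A,z)$ is the event of using the edge $(A\setminus\{z\},z)$, and we are done.

If $j>D$, at most two types have $D$ or more items of $A$ among their first $j$. For each of them, put one item in a set $R_0$. This is its $j$-th item if its first $j$ items form $A$, and otherwise an item of $A$ outside its first $j$.

Given $z\in A$, choose $R$ with $R_0\cup\{z\}\subseteq R\subseteq A$ and $|R|=D$. In both models, $R$ lies among the first $j$ items only when those items form $A$. If $z\notin R_0$, then $E(R,z)$ is impossible under $p$, so $e^\mu(A\setminus\{z\},z)=0$. In both models, a ranking through $A$ therefore has its $j$-th item in $R_0$. It follows that $E(R,z)$ is again the event of using the edge $(A\setminus\{z\},z)$.

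**Step 4: Depths at most $d-2$.** Fix $z$ and distinct $a,a'\in\mathcal N_z$. For $C\subseteq\mathcal N_z\setminus\{a,a'\}$, let

$$w'(C)=w(C\cup\{a\},z)-w(C\cup\{a'\},z).$$

This function is supported on depths less than $d-2$. Testing $w$ against $(b_{a'}-b_a)f$ shows that $w'$ annihilates every $f$ of degree at most $2d-5$. Lemma 1 with $r=d-2$ gives $w'=0$. Hence $w(B,z)=w_z(|B|)$ depends only on $z$ and $|B|$.

The flows agree on level $d-1$, so flow conservation gives $\sum_{z\in A}w_z(d-2)=0$ for every set $A$ of size $d-1$. This forces $w_z(d-2)=0$ for all $z$. Now $w(\cdot,z)$ is supported on only $2d-3$ sizes, and it annihilates every polynomial in $|B|$ of degree at most $2d-4$. By Lagrange interpolation, $w=0$. ∎

## Appendix E. Proof of Lemma 2

Fix $z$ and put $m=n-1$. Throughout, $D\ge100$ is a sufficiently large constant.

### E.1. The Kernel

Let $h(B)$ be the vector of all products $\prod_{i=1}^D(b_{a_i}(B)-b_{a_i'}(B))$, indexed by sequences of $2D$ distinct items. Its entries lie in $\{0,\pm1\}$, and its Euclidean norm is $\nu_{|B|}$, where $\nu_j^2=2^D(j)_D(m-j)_D$.

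Because $D$ is even, complementary sets have the same vector. In this appendix, we identify them and represent sets by their small sides. For $X,T$ of depths $j,t\ge D$, let

$$\psi(X,T)=\frac{\langle h(X),h(T)\rangle}{\nu_j\nu_t},$$

and set $\psi=0$ if either depth is less than $D$. Define

$$a=|X\cap T|,\quad P_+=a\,(m-|X\cup T|),\quad P_-=|X\setminus T|\,|T\setminus X|,\quad Z=\sqrt{j(m-j)t(m-t)}.$$

Then $r=(P_+-P_-)/Z$ is the cosine between the centered indicator vectors of $X$ and $T$. Finally, let $\lambda_j=1/30$ for $j<10D$, and $\lambda_j=1/(3j)$ otherwise.

**Lemma 5 (Kernel Bounds).**

(i) For the $z$-source $A$ of a uniform ranking, $\mathbb E\,\psi(X,A)=0$ and $\mathbb E[\psi(X,A)\psi(A,T)]=\beta\psi(X,T)$, where $\beta=O(n^{-D})$.

(ii) $|\psi|\le(3\min(j,t)/\max(j,t))^{D/2}$.

(iii) If $j,t\le L^{11}$, then $\psi=\psi_0+\tilde O(1/n)$, where $\psi_0=(a)_D/\sqrt{(j)_D(t)_D}$. Here $\psi_0^2$ is at most $(a/j)^D$ and at most $(1-D/j)^{j-a}$. If $X\ne T$, it is also at most $1-D/(j+1)$.

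(iv) If $j,t\ge L$, then $|\psi|\le(1+o(1))\left(|r|+2^D(jt)^{-1/4}\right)^D$.

(v) If $X\ne T$, then $1-|\psi|\ge\max(\lambda_j,\lambda_t)$.

(vi) If $|r|\ge1/2$, then $1-r^2\le3(1-|\psi|)$.

*Proof.* (i) Exchanging $a_1$ and $a_1'$ negates an entry, so the mean is zero. The products defining $h$ span the Specht module of shape $(m-D,D)$. It is absolutely irreducible, of dimension $\binom mD-\binom m{D-1}$ (Sagan 2001, Chapters 2 and 3). The span of the vectors $h(B)$ is its dual. By Schur's lemma, the second-moment matrix of the normalized vector $h(A)$ is a scalar $\beta$ on this span. Its trace is at most one.

(ii) The inner product is at most $\min(\nu_j^2,\nu_t^2)$ in absolute value. For $j\le t\le m/2$, we have $\nu_j^2/\nu_t^2\le(3j/t)^D$.

For the remaining parts, note that $P=P_++P_-$ unordered pairs are split by both $X$ and $T$, and that $P\le Z$. Give these pairs the signs $+1$ and $-1$, according to whether $P_+$ or $P_-$ counts them. Then $2^{-D}\langle h(X),h(T)\rangle$ is the sum, over sequences of $D$ disjoint such pairs, of the product of their signs.

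(iii) Sequences with a negative pair contribute $\tilde O(m^{D-1})$. The others contribute $(a)_D(m-|X\cup T|)_D$. The first two bounds on $\psi_0^2$ follow from $\psi_0^2\le(a)_D/(j)_D$. The third follows from the second if $a<j$, and from $t\ge j+1$ if $a=j$.

(iv) Expand the disjointness constraint $\prod_{i<i'}(1-\mathbf 1[\text{pairs }i,i'\text{ meet}])$ as a sum over graphs on $[D]$. Each term factors over the components of its graph. An isolated vertex contributes $rZ$. Since $Z\ge m\sqrt{jt}/2$, a component with $u\ge2$ vertices contributes at most $Z(2m)^{u-1}\le(2Z(jt)^{-1/4})^u$ in absolute value. At most $2^{uD/2}$ graphs have a given set of $u$ non-isolated vertices. Summing, and using $\nu_j\nu_t=(1-o(1))(2Z)^D$, gives the bound.

(v) Among the nonzero entries of $h(X)$, a fraction $P/(j(m-j))$ have their first pair split by $T$. Together with the symmetric statement, this gives $|\psi|\le P/Z$. If $X\ne T$, at least $m-1$ pairs are split by exactly one of the two sets, so $Z^2\ge P(P+m-1)$. As $P\le j(m-1)$, we get $\psi^2\le1-1/(j+1)$ and $1-|\psi|\ge1/(3j)$. For $j<10D$, parts (ii) and (iii) give $\psi^2\le0.9+o(1)$. The same arguments apply to $t$.

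(vi) Cauchy–Schwarz gives $\sqrt{P_+}+\sqrt{P_-}\le\sqrt Z$. Let $x=\sqrt{\max(P_+,P_-)/Z}$, so $x\ge1/\sqrt2$. Then $1-|\psi|\ge1-x^2-(1-x)^2=2x(1-x)$, while $1-|r|\le1-x^2+(1-x)^2=2(1-x)$. Use $1-r^2\le2(1-|r|)$. ∎

### E.2. One Source Dominates

Let $\mathcal T$ be the set of distinct $z$-sources of depth at least $D$. We may assume it is nonempty, since otherwise $F_z=0$ works. Let $\tau=n^{-6}$, and note that $K\beta\le\tau^2$.

**Lemma 6.** W.h.p., for every $z$ and every $X$ of depth $j\ge D$, there is $T_1\in\mathcal T$ with

$$\sum_{T\in\mathcal T\setminus\{T_1\}:\ |\psi(X,T)|>\tau}|\psi(X,T)|\le\frac{1-|\psi(X,T_1)|+\lambda_j}{100}.\tag{6}$$

If $X\in\mathcal T$, then necessarily $T_1=X$.

*Proof.* Call $T$ *strong* if $|\psi(X,T)|>(jL)^{-2}$. Summed over all types, the terms above $\tau$ that are not strong have mean at most $K\beta/\tau\le(jL)^{-2}$. By the Chernoff bound, their sum exceeds $1/(jL)$ with probability at most $2^{-jL}$. There are at most $n^{j+1}$ pairs $(z,X)$ of depth $j$, so w.h.p. these terms always contribute $o(\lambda_j)$.

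It remains to bound the strong terms other than $T_1$ by $\delta_D(1-|\psi(X,T_1)|+\lambda_j)$, where $\delta_D\to0$ as $D\to\infty$. If there are no strong terms, any $T_1$ will do.

**Case 1: $j\ge L^{10}$.** By (ii), a strong source has depth $t\ge j^{0.9}$. By (iv), it has $|r|\ge j^{-0.03}$ and $|\psi|\le2|r|^D$.

Hoeffding's inequality for the hypergeometric distribution shows that w.h.p., any two $z$-sources of distinct types, of depths $t,t'$, have cosine at most $L/\sqrt{\max(t,t')}$ in absolute value. For two strong sources, this is at most $j^{-0.35}$. Any $M$ strong sources therefore satisfy $\sum r^2\le1+Mj^{-0.35}$, by the row-sum bound on the largest eigenvalue of their Gram matrix. This is impossible for $M=\lceil j^{0.07}\rceil$. So there are fewer strong sources than that, and together they satisfy $\sum r^2\le1+j^{-1/4}$.

Let $T_1$ be the strong source with the largest $|r|$, and let $r_1$ be its cosine. All others have $r^2\le0.6$. They contribute at most

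$$2(0.6)^{D/2-4}\left(1-r_1^2+j^{-1/4}\right)^4\le16(0.6)^{D/2-4}\left(1-r_1^2+1/j\right).$$

Finally, $1-r_1^2\le3(1-|\psi(X,T_1)|)$. This is (vi) if $|r_1|\ge1/2$, and otherwise it follows from $|\psi(X,T_1)|\le2^{1-D}$.

**Case 2: $j<L^{10}$.** By (ii) and (iii), a strong source has $t\le L^{11}$, $a\ge D$, and $|\psi|\le2\psi_0$. W.h.p., sources of depth at most $L^{11}$ have the following two properties.

First, the $z$-sources of two distinct types share at most $D+2=2d-2$ items. The expected number of violations is $\tilde O(n\cdot K^2n^{-2}\cdot n^{-(2d-1)})=o(1)$.

Second, for every $z$ and $X$, the sum $\Sigma$ of the intersection sizes $a$ that are at least $D$ is at most $3j$. To see this, note that $d-1\le0.51D$. The expected number of types with a given intersection size $a\ge D$ is thus at most $n^{d-1}(L^{21}/m)^a\le n^{-0.48a}$. By independence, $\mathbb E\,n^{0.4\Sigma}\le\exp(\sum_{a\ge D}n^{-0.08a})\le2$. So $\mathbb P[\Sigma>3j]\le2n^{-1.2j}$, and a union bound over the $n^{j+1}$ pairs applies.

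Let $T_1$ be a strong source with the largest $a$, taking $T_1=X$ if possible. Put $\ell=|X\setminus T_1|$. By the first property, every other strong source has

$$a\le\min(j-\ell,\ \ell+D+2)\le(j+D+2)/2.$$

Suppose $j\ge10D$. Then $a/j\le0.6$. By the second property, the other strong sources contribute at most

$$2\sum(a/j)^{D/2}\le6(0.6)^{D/2-2}\,(\ell+D+2)/j.$$

This suffices, because (iii) gives $\ell/j\le1-|\psi(X,T_1)|+1/j$.

Suppose $j<10D$. Then there are at most 30 strong sources. With $v=j-D$, part (iii) shows that each one other than $T_1$ has

$$\psi_0^2\le\min\left\{(v+1)/D,\ 0.9^{(v-2)/2}\right\}.$$

This is at most an absolute constant times $(\ln D)/D$. Since $\lambda_j=1/30$, this suffices too. ∎

### E.3. The Certificate

Let $A_k=A_z(\pi_k)$ and $\psi^\circ=\psi\cdot\mathbf 1[|\psi|\le\tau]$. Each bound below holds w.h.p. for all $z$ simultaneously.

**The Gram matrix is invertible.** Let $G=(\psi(T,T'))_{T,T'\in\mathcal T}$. By (6), its off-diagonal entries of magnitude above $\tau$ form a symmetric matrix whose absolute row sums are at most $1/100$. The other off-diagonal entries form a principal submatrix of $H=(\psi^\circ(A_k,A_l))_{k,l}$, which has zero diagonal.

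View the kernels as operators on $L^2$ of the distribution of a source. By (i), $\psi$ has norm at most $\beta$. The absolute row integrals of $\psi-\psi^\circ$ are at most $\beta/\tau$. So $\psi^\circ$ has norm at most $2\beta/\tau$, and its squared Hilbert–Schmidt norm is at most $\beta$. Grouping closed walks of length four by their number of distinct indices gives

$$\mathbb E\operatorname{tr}H^4\le K^4(2\beta/\tau)^2\beta+2K^3\beta^2+K^2\tau^2\beta=O(n^{-8}).$$

Hence $H$ has operator norm at most $1/4$, and $G^{-1}$ has operator norm at most 2.

**Interpolation.** For $T\in\mathcal T$, let $\zeta_T=1-\sum_k\psi(T,A_k)$. Then $|\zeta|_2^2\le\sum_l\big(\sum_{k\ne l}\psi(A_l,A_k)\big)^2$. By (i), this has expectation at most $K^2\beta=O(n^4)$, so $|\zeta|_2\le n^3$. Define

$$f(X)=\sum_k\psi(X,A_k)+\sum_{T\in\mathcal T}(G^{-1}\zeta)_T\,\psi(X,T)=\sum_{T\in\mathcal T}c_T\,\psi(X,T),$$

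where $c_T$ is the multiplicity of $T$ plus $(G^{-1}\zeta)_T$. By construction, $f=1$ on $\mathcal T$.

**Small terms.** For fixed $X$, the variables $\psi^\circ(X,A_k)$ are independent and bounded by $\tau$. Their sum has mean at most $K\beta/\tau\le\tau$ in absolute value, and their second moments sum to at most $\tau^2$. The Bernstein and Chernoff bounds give

$$\Big|\sum_k\psi^\circ(X,A_k)\Big|\le3n\tau\qquad\text{and}\qquad\sum_k\psi^\circ(X,A_k)^2\le2n\tau^2,$$

except with probability $O(e^{-n})$. These bounds therefore hold for all $z$ and $X$. By Cauchy–Schwarz,

$$\Big|\sum_Tc_T\,\psi^\circ(X,T)\Big|\le3n\tau+2n^3\sqrt{2n}\,\tau\le n^{-2}.\tag{7}$$

**Strictness.** Take $T\in\mathcal T$ of depth $t$. From $f(T)=1$, (6), and (7), we obtain $|c_T-1|\le\lambda_t\max_{T'}|c_{T'}|/100+n^{-2}$. Hence all $|c_T|\le2$, and $|c_T-1|\le\lambda_t/30$.

Now let $X\notin\mathcal T$ have depth $j\ge D$. Take $T_1$ from Lemma 6, let $t$ be its depth, and put $\Lambda=1-|\psi(X,T_1)|$. By (v), $\Lambda\ge\max(\lambda_j,\lambda_t)\ge1/(3n)$. Using (6) and (7) once more,

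$$f(X)\le(1-\Lambda)+\frac{\Lambda}{30}+2\cdot\frac{2\Lambda}{100}+n^{-2}<1.$$

The function $F_z(B)=\nu_{|B|}f(B)=\sum_Tc_T\langle h(B),h(T)\rangle/\nu_{|T|}$ is a polynomial of degree at most $D$. At depths below $D$, both $F_z(B)$ and $\nu_{|B|}$ vanish. At all other depths, $F_z(B)\le\nu_{|B|}$, with equality exactly on the sources and their complements. ∎
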